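# A Short Proof of the Clarke and Michel-Penot Subdifferential Formula for the Eigenvalues of a Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiriart-Urruty and Lewis proved that the Clarke and Michel-Penot subdifferentials of the $m$th largest eigenvalue of a real symmetric matrix both equal the convex hull of the matrices $xx^T$, where $x$ ranges over the corresponding unit eigenvectors. We prove their theorem directly from the definitions, by three applications of one dimension count. No derivative of an eigenvalue is needed.

**Keywords:** eigenvalue, Clarke subdifferential, Michel-Penot subdifferential, Rayleigh quotient, Weyl's inequality

## 1. Introduction

The ordered eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ of a real symmetric matrix are Lipschitz functions of the matrix, but they lose differentiability where they meet. At such a matrix their first-order behaviour is described by subdifferentials, which have been used in Morse theory [1] and in spectral geometry [16, 17].

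The basic result is due to Hiriart-Urruty and Lewis [7, Theorem 5.3]. It says that the Clarke and Michel-Penot subdifferentials of $\lambda_m$ are the same set, and that this set depends only on the eigenspace. Their proof quotes a formula for the ordinary directional derivative of $\lambda_m$ at a multiple eigenvalue, and regularizes it twice. The Clarke half of the result can also be deduced from general theorems on spectral functions [6, 10, 11].

In this note we prove the whole theorem, for every matrix and every index, using only the spectral theorem, compactness, and the separation of a point from a compact convex set. The usual proof of Weyl's inequality bounds a difference of eigenvalues by the value of a quadratic form at a certain vector, and we keep track of where that vector lies. For the Michel-Penot derivative, we choose a perturbation whose quadratic form is constant over all possible positions of the vector. For the Clarke derivative, we observe that the vector approaches the eigenspace.

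## 2. Subdifferentials

Let $\mathbf S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}AB$, so that $\langle xx^T,G\rangle=x^TGx$. For a Lipschitz function $f:\mathbf S^n\to\mathbf R$, the *Clarke* [5] and *Michel-Penot* [13] *directional derivatives* at $A$ in the direction $G$ are

$$f^\circ(A;G)=\limsup_{t\to0+,\ C\to A}\frac{f(C+tG)-f(C)}{t},$$

$$f^\diamond(A;G)=\sup_{H\in\mathbf S^n}\ \limsup_{t\to0+}\frac{f(A+tH+tG)-f(A+tH)}{t}.$$

(The second definition is the standard one, and the one used in [7], although the subtracted term is misprinted in the display there.) The corresponding *subdifferentials* are the convex sets

$$\partial^{\rm cl}f(A)=\{S\in\mathbf S^n:\langle S,G\rangle\le f^\circ(A;G)\text{ for all }G\in\mathbf S^n\},$$

$$\partial^\diamond f(A)=\{S\in\mathbf S^n:\langle S,G\rangle\le f^\diamond(A;G)\text{ for all }G\in\mathbf S^n\}.$$

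Taking $C=A+tH$ in the first definition shows $f^\diamond\le f^\circ$, and therefore

$$\partial^\diamond f(A)\subset\partial^{\rm cl}f(A).\tag{2.1}$$

## 3. Eigenvalues

Fix an index $m$ with $1\le m\le n$, and write $\mathbf E_m(A)$ for the eigenspace of $A$ belonging to $\lambda_m(A)$. We say that $U$ *diagonalizes* a matrix $B$ in $\mathbf S^n$ if $U$ is orthogonal and $U^TBU$ is diagonal with nonincreasing diagonal entries. The columns $u_1,\dots,u_n$ of $U$ then satisfy $Bu_i=\lambda_i(B)u_i$. We set

$$\mathbf L^+(U)=\operatorname{span}\{u_1,\dots,u_m\},\qquad \mathbf L^-(U)=\operatorname{span}\{u_m,\dots,u_n\}.$$

Our tool is the classical dimension count behind Weyl's inequalities (see [9] or [2, Section III.2]).

**Lemma 3.1 (Dimension count).** *If $U$ diagonalizes $B$ and $V$ diagonalizes $C$, then some unit vector $y$ in $\mathbf L^+(U)\cap\mathbf L^-(V)$ satisfies*

$$\lambda_m(B)-\lambda_m(C)\le y^T(B-C)y.$$

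**Proof:** The dimensions of the two subspaces add up to $n+1$, so they share a unit vector $y$. Expanding $y$ in the columns of $U$ gives $y^TBy\ge\lambda_m(B)$. Expanding it in the columns of $V$ gives $y^TCy\le\lambda_m(C)$. □

In particular $\lambda_m$ is Lipschitz, so the definitions of Section 2 apply to it.

## 4. Subdifferentials from inside

We first show that each unit eigenvector $x$ gives a Michel-Penot subgradient $xx^T$. The definition leaves us free to choose the matrix $H$, and one explicit choice works for every step length $t$.

**Proposition 4.1 (Michel-Penot lower bound).** *For all $A$ and $G$ in $\mathbf S^n$, every unit vector $x$ in $\mathbf E_m(A)$ satisfies*

$$x^TGx\le\lambda_m^\diamond(A;G).$$

**Proof:** Since $x$ extends to an orthonormal basis of $\mathbf E_m(A)$, we can diagonalize $A$ by a matrix $U$ whose $m$th column is $x$. Let $P$ be the orthogonal projection onto $\mathbf L^+(U)$, and put

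$$\gamma=x^TGx,\qquad H=P(\gamma I-G)P.$$

If $y$ is a unit vector in $\mathbf L^+(U)$, then $Py=y$, so $y^T(H+G)y=\gamma$. If $y$ lies in $\mathbf L^-(U)$, then $Py$ is a multiple of $x$, so $y^THy=0$.

For $t>0$, apply Lemma 3.1 to the pairs $(B,C)=(A,\,A+tH+tG)$ and $(B,C)=(A+tH,\,A)$, diagonalizing $A$ by $U$ each time. The resulting vector lies in $\mathbf L^+(U)$ in the first case and in $\mathbf L^-(U)$ in the second. Hence

$$\lambda_m(A)-\lambda_m(A+tH+tG)\le-t\gamma,\qquad \lambda_m(A+tH)-\lambda_m(A)\le0.$$

Adding these inequalities gives

$$\gamma\le\frac{\lambda_m(A+tH+tG)-\lambda_m(A+tH)}{t}\quad\text{for all }t>0,$$

and so $\gamma\le\lambda_m^\diamond(A;G)$. □

## 5. Subdifferentials from outside

A third application of the lemma bounds the Clarke derivative from above.

**Proposition 5.1 (Clarke upper bound).** *For all $A$ and $G$ in $\mathbf S^n$, some unit vector $x$ in $\mathbf E_m(A)$ satisfies*

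$$\lambda_m^\circ(A;G)\le x^TGx.$$

**Proof:** Choose sequences $C_k\to A$ and $t_k\to0+$ realizing the upper limit that defines $\lambda_m^\circ(A;G)$. Let $U_k$ diagonalize $B_k=C_k+t_kG$, and let $V_k$ diagonalize $C_k$. Lemma 3.1 gives unit vectors $x_k$ in $\mathbf L^+(U_k)\cap\mathbf L^-(V_k)$ with

$$\frac{\lambda_m(C_k+t_kG)-\lambda_m(C_k)}{t_k}\le x_k^TGx_k.$$

By compactness we may assume $(U_k,V_k,x_k)\to(U,V,x)$. Then $x$ is a unit vector satisfying the required inequality.

It remains to locate $x$. Since $U_k^TB_kU_k\to U^TAU$ and $V_k^TC_kV_k\to V^TAV$, both $U$ and $V$ diagonalize $A$. Orthogonality passes to the limit, so $x$ is orthogonal to the last $n-m$ columns of $U$, and hence to every eigenvector of $A$ with eigenvalue less than $\lambda_m(A)$. Likewise $x$ is orthogonal to the first $m-1$ columns of $V$, and hence to every eigenvector with eigenvalue greater than $\lambda_m(A)$. Thus $x\in\mathbf E_m(A)$. □

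The two bounds together give the theorem of Hiriart-Urruty and Lewis.

**Theorem 5.2 (Subdifferential formula).** *For every $A$ in $\mathbf S^n$ and every $m=1,\dots,n$,*

$$\partial^\diamond\lambda_m(A)=\partial^{\rm cl}\lambda_m(A)=\operatorname{conv}\{xx^T:x\in\mathbf E_m(A),\ \|x\|=1\}.\tag{5.3}$$

*In particular, if $\lambda_i(A)=\lambda_j(A)$, then $\lambda_i$ and $\lambda_j$ have the same subdifferentials at $A$.*

**Proof:** Call the right-hand side $K$. It is the convex hull of a compact subset of $\mathbf S^n$, and so is compact. Proposition 4.1, the convexity of $\partial^\diamond\lambda_m(A)$, and inclusion (2.1) give

$$K\subset\partial^\diamond\lambda_m(A)\subset\partial^{\rm cl}\lambda_m(A).$$

If $S\in\mathbf S^n$ lies outside $K$, separation provides a matrix $G$ in $\mathbf S^n$ with $\langle S,G\rangle>x^TGx$ for all unit vectors $x$ in $\mathbf E_m(A)$. Proposition 5.1 then gives $\langle S,G\rangle>\lambda_m^\circ(A;G)$, so $S\notin\partial^{\rm cl}\lambda_m(A)$. This proves (5.3). The last assertion holds because $K$ depends on $m$ only through the eigenspace. □

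## 6. Comparison with earlier proofs

The closest work is [7], which contains the only earlier proof we know of the Michel-Penot half of (5.3). That proof rests on four ingredients.

- The formula expressing the ordinary directional derivative $\lambda_m'(A;G)$ as an eigenvalue of the compression of $G$ to $\mathbf E_m(A)$. This comes from the sensitivity analysis of sums of eigenvalues in [8, 15].
- Two quoted formulas that recover $f^\circ$ and $f^\diamond$ from $f'$.
- A separate calculation at $A=0$, based on Weyl's inequality, which is then transferred to a general matrix.
- A limit of directional derivatives along matrices whose block of eigenvalues equal to $\lambda_m$ has a fixed set of indices.

The proof above dispenses with the first two ingredients, and has no separate case at zero. Of the last it keeps only the compactness argument, with no bookkeeping of multiplicities. It does not even use the existence of $\lambda_m'(A;G)$.

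The Clarke half of (5.3) is attributed in [7] to Cox and Overton. Lewis derived it from the differentiation of spectral functions [10], and again from their limiting subdifferentials [11]. The underlying theorem, which transfers subdifferentials from symmetric functions of vectors to functions of matrices, was reproved by Ciligot-Travain and Traore [4], given a short proof by Drusvyatskiy and Paquette [6], and extended in [3, 12]. It is far more general than (5.3). To reach the Clarke formula by that route, however, one must prove the transfer theorem and then find the subdifferential of the $m$th largest coordinate of a vector. The Michel-Penot half then still needs a lower bound such as Proposition 4.1.

There are also results in settings that we do not treat. Mishra [14] follows the directional-derivative approach for symplectic eigenvalues. Vinokurov obtains Clarke formulas for self-adjoint operators, by reduction to finite dimensions in [16], and at the edge of the essential spectrum, when $\lambda_m<\lambda_{m-1}$, in [17].

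Several of our ideas are borrowed. Lemma 3.1 is classical. Passing to a convergent sequence of diagonalizing matrices is a step in the proof of [7, Theorem 5.3]. The idea of using $H$ to move a chosen vector into the $m$th position appears, for $A=0$, in the proof of [7, Theorem 4.2], where $H$ is a large multiple of a projection commuting with $G$. What we have not found elsewhere is the choice $H=P(\gamma I-G)P$, which works at every $A$ with no error term, and the derivation of both bounds from Lemma 3.1 alone.
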